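\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\LT}{\tilde L}
\newcommand{\JT}{\tilde J}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}

\title{The consensus domain and the projection method\\
in continuous time: a proof without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
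\maketitle

\begin{abstract}
For the continuous-time consensus protocol with finitely many agents and
constant nonnegative weights, we give a short proof of Agaev and Chebotarev's
description of the consensus domain and of the convergence of their
orthogonal projection method. The proof needs only the exponential series,
the Cauchy--Schwarz inequality, and the rank--nullity theorem.
\end{abstract}

\section{INTRODUCTION}

The protocol $\dot x=-Lx$, where $L$ is the Laplacian matrix of a finite
digraph with constant nonnegative weights, brings every initial state to
consensus exactly when the digraph has a spanning in-tree
(see~\cite{CA14}). Agaev and Chebotarev~\cite{AC15} treated the case where
such a tree is absent. Their main result has two parts. The initial states
that lead to consensus form the direct sum of the range of $L$ and the line
of constant vectors \cite[Theorem~3]{AC15}. Orthogonal projection onto this
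subspace produces consensus from any state, and the limit is the same
whether the projection is applied at the start or built into the
differential equation \cite[Section~5 and Theorem~6]{AC15}.

In~\cite{AC15}, the first part is transferred from the discrete-time theorem
of~\cite{AC11} by means of the forest consensus theorem and its discrete
counterpart~\cite{CA14}; the second part builds on the first. Most of the
work lies in these cited results. In particular, the convergence of
$e^{-Lt}$ is deduced in~\cite{CA14} from three facts: the nonzero
eigenvalues of $L$ have positive real parts; the index of $L$ is
one~\cite{CA02}; and $e^{-Lt}$ can be expanded in the spectral components
of~$L$. The later proofs of convergence in~\cite{VK18,VL20} follow the same
plan, using the Jordan form. In the shortest version of this plan known to
us, one first sees from the exponential series that $e^{-Lt}$ is stochastic.
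One then passes to the Jordan form, excludes nontrivial blocks at zero by
boundedness, and treats the other blocks by Ger\v{s}gorin's theorem.

Here we keep only the first of these steps. Differentiating the same series
shows that $Le^{-Lt}\to0$, and this one relation gives the index of $L$, the
convergence of the protocol, and the consensus domain together. No
eigenvalues, normal forms, graph decompositions, or discrete-time limit
theorems enter the proof of the main result, and no result of the papers
above is assumed.

The tools are classical. The series is Jensen's
uniformization~\cite{Jensen}. Estimating it through the Poisson variance is
the device behind Chernoff's $\sqrt n$-lemma \cite{Chernoff,Zagrebnov}, and
derivative bounds of order $t^{-1/2}$ are known for power-bounded operators
(see~\cite{Dungey}). Treating the null space and the range separately is the
usual pattern of the mean ergodic theorem. What we contribute is their use
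to shorten the proof of the results of~\cite{AC15}.

Section~\ref{s:prelim} fixes the notation. The two parts of the main result
are Theorems~\ref{t:domain} and~\ref{t:proj} in Sections~\ref{s:domain}
and~\ref{s:proj}. Section~\ref{s:more} recovers the accompanying statements
of~\cite{AC15}. All proofs are collected in the Appendix.

\section{NOTATION AND BASIC CONCEPTS}\label{s:prelim}

\subsection{The protocol}

Throughout, $A=(a_{ij})$ is an arbitrary constant $n\times n$ matrix with
nonnegative entries, $\one=(1,\dots,1)^\T$, and $L=\diag(A\one)-A$, so that
$L\one=0$. The agents' states $x(t)\in\R^n$ obey
$\dot x_i=-\sum_j a_{ij}(x_i-x_j)$, that is,
\begin{equation}\label{e:protocol}
\dot x(t)=-Lx(t),
\end{equation}
whose solution is $x(t)=e^{-Lt}x(0)$. The \emph{consensus domain} $\TT(L)$
consists of those $x(0)$ for which $x(t)$ has a limit in $\spann(\one)$ as
$t\to\infty$. The \emph{dependency digraph} $\Gamma$ on $\{1,\dots,n\}$ has
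an arc $(i,j)$ of weight $a_{ij}$ for each positive entry of~$A$. No
connectivity of $\Gamma$ is assumed.

\subsection{Matrices}

We write $\RR(M)$ and $\NN(M)$ for the range and the null space of a square
matrix~$M$. Its \emph{index} $\ind M$ is the least $\nu\ge0$ with
$\rank M^{\nu+1}=\rank M^\nu$, and its \emph{eigenprojection} is the
projection onto $\NN(M^\nu)$ along $\RR(M^\nu)$ for this~$\nu$. The
eigenprojection of $L$ is denoted by~$\JT$.

We use the norm $\|M\|=\max_i\sum_j|m_{ij}|$. A matrix is \emph{stochastic}
if its entries are nonnegative and its row sums are~$1$. All powers of such
a matrix are stochastic and so have norm~$1$.

\section{THE LIMITING STATE AND THE CONSENSUS DOMAIN}\label{s:domain}

\begin{theorem}\label{t:domain}
For every nonnegative matrix $A$, one has $\R^n=\NN(L)\oplus\RR(L)$,
$\ind L=1$, and $\lim_{t\to\infty}e^{-Lt}=\JT$. The consensus domain of
\eqref{e:protocol} is
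\begin{equation}\label{e:domain}
\TT(L)=\RR(L)\oplus\spann(\one).
\end{equation}
\end{theorem}

Equality \eqref{e:domain} is Theorem~3 of~\cite{AC15}. The assertions that
precede it come from~\cite{CA02,CA14}; here a single argument proves all of
them.

\begin{remark}
The proof also gives an explicit bound. If $c>0$ is at least the largest
diagonal entry of $L$, then by Lemma~\ref{l:decay} every solution of
\eqref{e:protocol} satisfies
\[
\max_i|\dot x_i(t)|\le\sqrt{c/t}\;\max_i|x_i(0)|,\qquad t>0,
\]
whatever the number of agents and the structure of~$\Gamma$.
\end{remark}

\section{THE TWO FORMS OF THE PROJECTION METHOD}\label{s:proj}

Let $S$ be the orthogonal projection onto $\TT(L)$. In its first form, the
method of~\cite{AC15} replaces the initial state $x_0$ by $Sx_0$ and then
runs~\eqref{e:protocol}. In its second form, it keeps $x_0$ and runs
\begin{equation}\label{e:alt}
\dot x(t)=-\LT x(t),\qquad \LT=\tau^{-1}(I-S)+LS,
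\end{equation}
where $\tau>0$ is a parameter.

\begin{theorem}\label{t:proj}
For every nonnegative matrix $A$ and every $\tau>0$,
\begin{equation}\label{e:flow}
e^{-\LT t}=e^{-Lt}S+e^{-t/\tau}(I-S).
\end{equation}
For every $x_0\in\R^n$, the solution of \eqref{e:protocol} starting at
$Sx_0$ and the solution of \eqref{e:alt} starting at $x_0$ both converge to
$\JT Sx_0$, and this vector lies in $\spann(\one)$.
\end{theorem}

This contains Theorem~6 of~\cite{AC15}. There, $\tau$ is chosen so that
$I-\tau L$ is stochastic, but no upper bound on $\tau$ is needed. Formula
\eqref{e:flow} can also be obtained by multiplying out the factorization in
\cite[Remark~1]{AC15}. We read it off from the action of $\LT$ on $\TT(L)$
and on its orthogonal complement.

\section{FURTHER PROPERTIES OF THE METHOD}\label{s:more}

Nothing in this section is used in the proofs of Theorems~\ref{t:domain}
and~\ref{t:proj}. The following corollary corresponds to Theorems~4 and~5
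and Proposition~2 of~\cite{AC15}. Eigenvalues are counted with algebraic
multiplicity, and $\|\cdot\|_E$ is the Euclidean (Frobenius) norm.

\begin{corollary}\label{c:more}
Let $\tau>0$, $P=I-\tau L$, and $d=\dim\NN(L)$. Then:
\begin{enumerate}
\item $(PS)^k=P^kS$ for all $k\ge1$.
\item The spectrum of $L$ contains exactly $d$ zeros, and replacing $d-1$ of
them by $\tau^{-1}$ gives the spectrum of~$\LT$.
\item The eigenprojection of $\LT$ is $\JT S$.
\item The singular values of $\LT$ are those of the restriction
$L|_{\TT(L)}$ together with $d-1$ copies of~$\tau^{-1}$.
\item $\|\LT-L\|_E^2=(d-1)\tau^{-2}+\|LS-L\|_E^2$.
\end{enumerate}
\end{corollary}

In \cite[Theorem~5]{AC15}, the multiplicity of the singular value
$\tau^{-1}$ is given as $d-1$. This should be read as ``at least $d-1$,''
because $\tau^{-1}$ may also be a singular value of $L|_{\TT(L)}$.

\begin{example}
Let $n=3$ and $a_{12}=a_{21}=1$, the other weights being zero. Then $d=2$,
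$\RR(L)$ is spanned by $(1,-1,0)^\T$, and
$\TT(L)=\{x: x_1+x_2=2x_3\}$. For $\tau=1/2$, the matrix $P$ is stochastic
and $\LT=2\bigl(I-\frac13\one\one^\T\bigr)$. The singular value
$\tau^{-1}=2$ occurs twice, although $d-1=1$.
\end{example}

Finally, $S$ and $\JT$ have known descriptions in terms of $\Gamma$, which
we prove for completeness. A \emph{final class} is the vertex set of a
strong component that no arc leaves.

\begin{proposition}[\cite{AC11,AC15}]\label{p:basis}
Let $K$ consist of one vertex from each final class. Let $U$ have as its
columns $\one$ and the columns of $L$ indexed outside~$K$. Then $d=|K|$ and
$S=U(U^\T U)^{-1}U^\T$.
\end{proposition}

An \emph{in-forest} is a spanning subgraph of $\Gamma$ without directed
cycles or loops in which at most one arc leaves each vertex. Following its
arcs from a vertex $k$, one stops at the \emph{root of}~$k$. The
\emph{weight} $w(F)$ of an in-forest $F$ is the product of its arc weights
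($1$ if there are no arcs). An in-forest is \emph{maximum} if no in-forest
has more arcs.

\begin{proposition}[\cite{CA02}]\label{p:forest}
The $(k,s)$ entry of $\JT$ is $f_{ks}/f$, where $f$ is the total weight of
the maximum in-forests and $f_{ks}$ is the total weight of those in which
$s$ is the root of~$k$.
\end{proposition}

\section{CONCLUSION}

For any finite digraph with constant nonnegative weights, the flow
$e^{-Lt}$ fixes the null space of $L$ and, by one elementary estimate, drives
the range of $L$ to zero. A count of dimensions then gives the limiting state
and the consensus domain (Theorem~\ref{t:domain}). Since that domain is
invariant under $L$, the two forms of the projection method differ only by
the term $e^{-t/\tau}(I-S)x_0$ (Theorem~\ref{t:proj}). The spectral
properties of $\LT$ (Corollary~\ref{c:more}) follow from the same
decomposition and play no part in proving convergence.

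\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Theorem~\ref{t:domain} rests on the following estimate.

\begin{lemma}\label{l:decay}
If $c>0$ is at least the largest diagonal entry of $L$, then
$\|Le^{-Lt}\|\le\sqrt{c/t}$ for all $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:decay}]
The matrix $B=I-L/c$ is stochastic, so $\|B^k\|=1$, and
\[
e^{-Lt}=e^{-ct}e^{ctB}=\sum_{k\ge0}p_kB^k,\qquad
p_k=e^{-ct}\frac{(ct)^k}{k!}.
\]
The Poisson weights satisfy $\sum p_k=1$, $\sum kp_k=ct$, and
$\sum k(k-1)p_k=(ct)^2$, whence $\sum(k-ct)^2p_k=ct$. Apart from the factor
$e^{-ct}$, the series is an everywhere convergent power series in $t$, so it
can be differentiated term by term. Since $\dot p_k=(k-ct)p_k/t$, the
Cauchy--Schwarz inequality gives
\[
\|Le^{-Lt}\|
=\Bigl\|\sum_k\dot p_kB^k\Bigr\|
\le\frac1t\sum_k|k-ct|\,p_k
\le\frac1t\Bigl(\sum_k(k-ct)^2p_k\Bigr)^{1/2}
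=\sqrt{c/t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:domain}]
If $u\in\NN(L)$, then $e^{-Lt}u=u$. If $v=Ly\in\RR(L)$, then
$e^{-Lt}v=Le^{-Lt}y\to0$ by Lemma~\ref{l:decay}. Hence
$\NN(L)\cap\RR(L)=\{0\}$, and the rank--nullity theorem gives
$\R^n=\NN(L)\oplus\RR(L)$. In particular, $L$ is injective on $\RR(L)$, so
$\rank L^2=\rank L<n$. Thus $\ind L=1$, and $\JT$ is the projection onto
$\NN(L)$ along $\RR(L)$.

Write any $x\in\R^n$ as $u+v$ with $u\in\NN(L)$ and $v\in\RR(L)$. Then
$e^{-Lt}x\to u=\JT x$. So $x\in\TT(L)$ if and only if $u\in\spann(\one)$.
As $\spann(\one)\subseteq\NN(L)$, this is~\eqref{e:domain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:proj}]
The subspace $\TT=\TT(L)$ contains $\RR(L)$, so $L$ maps it into itself. By
the definition of~$\LT$,
\begin{equation}\label{e:blocks}
\LT=L\ \text{ on }\TT,\qquad \LT=\tau^{-1}I\ \text{ on }\TT^\perp.
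\end{equation}
Therefore $e^{-\LT t}$ acts as $e^{-Lt}$ on $\TT$ and as $e^{-t/\tau}I$ on
$\TT^\perp$, which is~\eqref{e:flow}. By Theorem~\ref{t:domain}, both
$e^{-Lt}Sx_0$ and $e^{-\LT t}x_0$ tend to $\JT Sx_0$. This limit lies in
$\spann(\one)$ because $Sx_0\in\TT$.
\end{proof}

The main result is now proved. The remaining proofs concern
Section~\ref{s:more}.

\begin{proof}[Proof of Corollary~\ref{c:more}]
By \eqref{e:domain}, $\dim\TT^\perp=d-1$.

1. The subspace $\TT$ is invariant under $P$, so both sides act as $P^k$ on
$\TT$. Both vanish on~$\TT^\perp$.

2. The restriction $L_0=L|_{\RR(L)}$ is invertible. On
$\R^n=\NN(L)\oplus\RR(L)$, the matrix $L$ acts as $0\oplus L_0$. On
$\R^n=\spann(\one)\oplus\RR(L)\oplus\TT^\perp$, the matrix $\LT$ acts as
$0\oplus L_0\oplus\tau^{-1}I$ by~\eqref{e:blocks}. Comparing the two gives
the claim.

3. By the last decomposition, the eigenprojection of $\LT$ fixes $\one$ and
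vanishes on $\RR(L)$ and on $\TT^\perp$. The matrix $\JT S$ does the same.

4. In an orthonormal basis adapted to $\TT\oplus\TT^\perp$, the matrix $\LT$
is block diagonal with blocks $L|_\TT$ and $\tau^{-1}I$.

5. In $\LT-L=\tau^{-1}(I-S)+(LS-L)$, the columns of the first term lie in
$\TT^\perp$ and those of the second lie in $\TT$. Their squared norms
therefore add, and $\|I-S\|_E^2=\dim\TT^\perp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:basis}]
We use the standard maximum principle (cf.\ \cite[Proposition~4.5]{VL20}).
Suppose that $Lu=0$ and $u$ vanishes on~$K$. If $u_i$ is a largest component
of $u$, then $\sum_ja_{ij}(u_i-u_j)=0$ forces $u_j=u_i$ for every arc
$(i,j)$. Some vertex of $K$ is reachable from $i$, so $u_i=0$. The same
applies to $-u$, and hence $u=0$. Thus the $n-|K|$ columns of $L$ indexed
outside $K$ are independent.

For a final class $C$, the rows of $L$ indexed by $C$ are supported in $C$
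and have zero sums, so their rank is at most $|C|-1$. Hence
$\rank L\le n-|K|$. The chosen columns therefore form a basis of $\RR(L)$,
and $d=|K|$. By \eqref{e:domain}, the columns of $U$ form a basis of $\TT$.
Consequently $U^\T U$ is invertible, and $U(U^\T U)^{-1}U^\T$ is the
identity on $\TT$ and zero on~$\TT^\perp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:forest}]
For an in-forest $F$, let $M_F$ be the $0$--$1$ matrix whose $(j,s)$ entry
is $1$ exactly when $s$ is the root of~$j$. We first prove the matrix-forest
identity of Chebotarev and Shamis (see~\cite{CA02}),
\begin{equation}\label{e:mft}
(I+L)\sum_Fw(F)M_F=\Bigl(\sum_Fw(F)\Bigr)I,
\end{equation}
where $F$ runs over all in-forests. We use the exchange of arcs familiar
from proofs of the Markov chain tree theorem.

Fix $k$ and group the in-forests by the in-forest $G$ that remains when the
arc leaving $k$, if any, is deleted. Let $W$ be the set of vertices whose
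root in $G$ is not $k$, and let $r_j$ be row $j$ of $M_G$; in particular,
$r_k$ is row $k$ of~$I$. The group of $G$ consists of $G$ and the in-forests
$G+(k,m)$, of weight $a_{km}w(G)$, with $m\in W$ and $a_{km}>0$. Its
contribution to row $k$ of the left side of \eqref{e:mft} is $w(G)$ times
\[
r_k+\sum_{j\in W}a_{kj}(r_k-r_j)
+\sum_{m\in W}a_{km}\Bigl(r_m+\sum_{j\in W}a_{kj}(r_m-r_j)\Bigr)
=\Bigl(1+\sum_{j\in W}a_{kj}\Bigr)r_k,
\]
since the double sum vanishes by antisymmetry. Thus each group contributes
its total weight times row $k$ of $I$, which proves~\eqref{e:mft}.

Apply \eqref{e:mft} to the weights $\sigma a_{ij}$ and let
$\sigma\to\infty$. The maximum in-forests carry the highest power of
$\sigma$, so $Z_\sigma=(I+\sigma L)^{-1}$ tends to $\bar J=(f_{ks}/f)$. Now
$Z_\sigma u=u$ for $u\in\NN(L)$, while $Z_\sigma L=(I-Z_\sigma)/\sigma\to0$.
So $\bar J$ is the identity on $\NN(L)$ and zero on $\RR(L)$, that is,
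$\bar J=\JT$.
\end{proof}

\end{document}
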